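# Sampling outside the region removes the curse of dimensionality for signals with Fourier constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal with a known prior on its Fourier power spectrum can be reconstructed from a number of samples nearly linear in the effective dimension $s$ of the prior. We ask how many samples are needed in high dimension $d$ when their locations must be chosen without knowing the prior. Earlier bounds grow at least exponentially in $d$, and Xu and Gu (2023) asked whether this can be improved. The answer depends on whether one may sample outside the reconstruction region. On a cube or a ball, a strategy confined to the region needs $\exp(\Omega(\min(s,d)))$ samples. If it may leave the region, $s^{O(1)}$ samples suffice for every prior, with no dependence on $d$ or on the accuracy. The strategy draws uniform points and perturbs some of them by Gaussian vectors at $O(\log s)$ scales. For an arbitrary convex body we obtain $s^{O(\log s)}$ samples, again independently of $d$. Finally, no strategy on the cube attains $\mathrm{poly}(d)\,\tilde O(s)$ samples, wherever it samples.

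## 1 INTRODUCTION

Many assumptions on a signal $f:\mathbb R^d\to\mathbb C$ can be encoded by a probability measure $\mu$ on its frequencies:

$$f(x)=\int\alpha(\xi)e^{i\langle\xi,x\rangle}d\mu(\xi),\qquad \alpha\in L^2(\mu).\tag{1}$$

Examples are bandlimited, multiband and Fourier-sparse signals, and regression with any continuous stationary kernel. The difficulty of reconstructing $f$ on a region $\Omega$ is measured by an effective dimension $s$. If $\mu$ is known when the samples are placed, $O(s\log s)$ of them suffice in every dimension.

An *oblivious* strategy places the samples knowing only $\Omega$ and an upper bound $\kappa$ on $s$, so that the prior can be chosen after the data are collected. Avron et al. (2019) showed that obliviousness costs only a logarithmic factor when $d=1$. Xu and Gu (2023) extended this to cubes and polyhedra in fixed dimension. They also introduced the idea of sampling outside $\Omega$, which let them treat curved boundaries. Their bounds hide factors at least exponential in $d$, and they left the high-dimensional problem open.

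We show that in high dimension, sampling outside $\Omega$ makes the difference between exponential and polynomial cost. Below, $c,C>0$ are absolute constants.

- On cubes, balls, and affine images of products of balls, $\kappa^C$ oblivious samples suffice in every dimension (Theorem 3.1).
- On every convex body, $\kappa^{C\log(2\min(\kappa,d))}$ oblivious samples suffice (Theorem 4.1).
- On a cube or a ball, sampling only inside $\Omega$ requires $c\,e^{c\min(\kappa,d)}$ samples (Theorem 5.1).
- On a cube, even unrestricted sampling requires $\kappa\min(\kappa^c,e^{cd})$ samples when $\kappa$ and $d$ are large (Theorem 5.2).

The dimension-free complexity of the cube therefore lies between $\kappa^{1+c}$ and $\kappa^C$. The constant $C$ from our proof is large, and we have not optimized it.

### 1.1 Related Works

Pointwise bounds for sparse Fourier sums were developed by Chen et al. (2016), Erdélyi et al. (2020) and Zhang (2026), among others. These bounds are one-dimensional. Nakos et al. (2019) give a sparse Fourier transform in any dimension, for frequencies on a grid. Our frequencies are arbitrary, need not be separated, and may form a continuum.

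We borrow several ideas:

- approximating a prior by finitely many frequencies (Avron et al., 2017, 2019);
- the leave-one-out analysis of uniform sampling (Cohen et al., 2015);
- maximal-volume bases (Awerbuch and Kleinberg, 2004);
- clustering followed by Taylor expansion of the Gaussian kernel (Greengard and Strain, 1991);
- controlling an exponential sum by its values at differences of independent points (Vybíral, 2020).

**Comparison with Xu and Gu (2023).** That paper dominates the leverage scores of all priors by one density, on $\Omega$ or on a parallelepiped containing it. By Theorem 5.1, every such density on a high-dimensional parallelepiped has exponentially large integral. We use a sequence of increasingly spread-out distributions with rapidly decreasing weights. The main new ingredient is a dimension-free bound on how the spectrum of a stationary kernel changes when the sampling distribution is dilated.

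### 1.2 Basic Notations

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\wedge b=\min(a,b)$, $e_\xi(x)=e^{i\langle\xi,x\rangle}$ and $\gamma_\sigma=N(0,\sigma^2I_d)$. The open Euclidean ball of radius $r$ about the origin is $B_r$.

Throughout, $\Omega$ is a convex body and $\rho$ is the uniform probability measure on it. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$, and $\|\cdot\|_\Omega=\|\cdot\|_\rho$. The body is *isotropic* if $\rho$ has mean zero and identity covariance. The budget $\kappa\ge2$ is an integer.

## 2 BACKGROUNDS

Let $\mathcal F\beta=\int\beta(\xi)e_\xi\,d\mu(\xi)$, a continuous function on $\mathbb R^d$. We observe values of $\tilde f=f+n$, where $f=\mathcal F\alpha$ and the noise $n$ is an arbitrary fixed Borel function. Viewing $\mathcal F$ as an operator $L^2(\mu)\to L^2(\rho)$, the effective dimension is

$$s_{\mu,\Omega,\epsilon}=\operatorname{tr}\big(\mathcal F^*\mathcal F(\mathcal F^*\mathcal F+\epsilon)^{-1}\big).$$

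**Definition 2.1.** An *oblivious strategy* for $(\Omega,\kappa)$ consists of random points $x_1,\dots,x_k\in\mathbb R^d$, a probability measure $\nu$, and a reconstruction rule. Only the reconstruction rule may depend on $\mu$ and $\epsilon$. Whenever $s_{\mu,\Omega,\epsilon}\le\kappa$, for every $\alpha$ and $n$, its output must satisfy

$$\|\hat f-f\|_\Omega^2\le K\big(\epsilon\|\alpha\|_\mu^2+\|n\|_\nu^2\big)\tag{2}$$

with probability at least $2/3$. The least possible $k$ is $k_{\rm out}(\Omega,\kappa)$. If the points must lie in $\Omega$, it is $k_{\rm in}(\Omega,\kappa)$.

We fix $K=80$. The lower bounds hold for any fixed $K\ge1$, with constants depending on $K$.

As in Xu and Gu (2023, Section 4.3), the error must account for noise at points outside $\Omega$. In our strategies $\nu$ is a mixture that gives $\rho$ weight at least $1-1/\kappa$.

An affine change of $\Omega$ amounts to a linear change of $\mu$. Hence $k_{\rm in}$ and $k_{\rm out}$ are affine invariants, and we may assume that $\Omega$ is isotropic.

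### 2.1 Reconstruction via Ridge Regression

Given weights $w_i\ge0$, put $\|g\|_w^2=\sum_iw_i|g(x_i)|^2$. We output

$$\hat f=\mathcal F\hat\beta,\qquad \hat\beta=\arg\min_\beta\ \|\mathcal F\beta-\tilde f\|_w^2+\epsilon\|\beta\|_\mu^2 .\tag{3}$$

This requires solving one $k\times k$ kernel system.

**Lemma 2.1.** *Suppose that the measure $\mathbb E\sum_iw_i\delta_{x_i}$ has mass at most $2$, and let $\nu$ be its normalization. Suppose that with probability at least $0.9$,*

$$\|\mathcal F\beta\|_\Omega^2\le8\big(\|\mathcal F\beta\|_w^2+\epsilon\|\beta\|_\mu^2\big)\quad\text{for all }\beta\in L^2(\mu).\tag{4}$$

*Then (3) satisfies (2) with probability at least $0.7$.*

*Proof.* The objective in (3) is quadratic, so its value at $\alpha$ exceeds its minimum by $\|\mathcal F(\alpha-\hat\beta)\|_w^2+\epsilon\|\alpha-\hat\beta\|_\mu^2$. Thus (4) gives $\|\hat f-f\|_\Omega^2\le8(\|n\|_w^2+\epsilon\|\alpha\|_\mu^2)$. By Markov's inequality, $\|n\|_w^2\le10\|n\|_\nu^2$ with probability at least $0.8$. ∎

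### 2.2 Spectral Tails

Fix $\mu$. For a probability measure $\nu$ on $\mathbb R^d$, define

$$T_\nu(m)=\min_{V\subset L^2(\nu),\ \dim V\le m}\int\operatorname{dist}(e_\xi,V)^2\,d\mu(\xi).$$

This is the sum of the eigenvalues of $\mathcal F\mathcal F^*$ after the $m$-th, when $\mathcal F$ maps into $L^2(\nu)$.

Put $\varphi_x=e^{-i\langle\cdot,x\rangle}\in L^2(\mu)$, so that $\mathcal F\beta(x)=\langle\beta,\varphi_x\rangle$. Since $\mathcal F^*\mathcal F$ has the same nonzero eigenvalues,

$$T_\nu(m)=\min_{W\subset L^2(\mu),\ \dim W\le m}\int\operatorname{dist}(\varphi_x,W)^2\,d\nu(x).\tag{5}$$

If $s_{\mu,\Omega,\epsilon}\le\kappa$, at most $2\kappa$ eigenvalues exceed $\epsilon$. Each remaining eigenvalue $\lambda$ is at most $2\epsilon\lambda/(\lambda+\epsilon)$. Therefore

$$T_\rho(2\kappa)\le2\kappa\epsilon.\tag{6}$$

## 3 SAMPLING ON CUBES AND BALLS

Call $\Omega$ an *ellipsoid product* if it is an affine image of a Cartesian product of Euclidean balls of arbitrary dimensions. Parallelepipeds and ellipsoids are the two extreme cases.

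> **Algorithm 1** PerturbedSamp
>
> **Input:** An isotropic body $\Omega$, integers $k_0,M$, scales $\sigma_1,\dots,\sigma_J$, and numbers $\Lambda_1,\dots,\Lambda_J$.
>
> 1. Draw $k_0$ independent points from $\rho$, each with weight $1/k_0$.
> 2. For each $j$, draw $M$ independent points from $\rho*\gamma_{\sigma_j}$, each with weight $1/(M\Lambda_j)$.
>
> **Output:** All the points and their weights.

**Theorem 3.1.** *There are parameters, depending only on $\kappa$, for which Algorithm 1 takes at most $\kappa^C$ samples, $\sum_j\Lambda_j^{-1}\le1/\kappa$, and the following holds. For every $d$, every isotropic ellipsoid product $\Omega\subset\mathbb R^d$, and all $\mu,\epsilon$ with $s_{\mu,\Omega,\epsilon}\le\kappa$, inequality (4) holds with probability at least $0.9$. Consequently, every ellipsoid product satisfies*

$$k_{\rm out}(\Omega,\kappa)\le\kappa^C.$$

Uniform samples can fail because a signal may concentrate on a part of $\Omega$ of tiny volume. We show that samples perturbed at scale $\sigma$ control the signal everywhere except on a fraction $\kappa^{-c\sigma^2}$ of $\Omega$. The price is a factor $\kappa^{C\sigma}$ in precision, which is much smaller than the gain when $\sigma$ is large.

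Three propositions, proved in the appendices, make this precise. The first two hold for every prior and every integer $m\ge2$.

**Proposition 3.1** (Comparison with a Gaussian). *If $\Omega$ is an isotropic ellipsoid product, or is $[0,1]^d$, then $T_{\gamma_1}(m^C)\le m^CT_\rho(m)$.*

**Proposition 3.2** (Dilation). *For all $t>0$ and $\lambda\ge2$,*

$$T_{\gamma_{\lambda t}}\big((m\lambda)^C\big)\le m^{C\lambda}\,T_{\gamma_t}(m),\tag{7}$$

$$T_{\gamma_{\lambda t}}\big(m^{C\log\lambda}\big)\le m^{C\log\lambda}\,T_{\gamma_t}(m).\tag{8}$$

The third uses the concentration function

$$\mathsf p(r)=\sup\{\rho(A):A\subset\Omega\text{ Borel},\ \rho(A+B_r)\le1/2\}.$$

**Proposition 3.3** (From tails to samples). *There is an absolute constant $C_0$ with the following property. Let $\Omega$ be a convex body, let $s_{\mu,\Omega,\epsilon}\le\kappa$, and let $m\ge\max(\kappa,J)$ be an integer. Put*

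$$M=2^{16}m^5,\qquad b_j=16mM\Lambda_j,\qquad k_0=\lceil20b_1^2\rceil,\qquad p_j=\mathsf p\big(\sigma_j\sqrt{\log\kappa}\big).$$

*Assume that*

$$T_{\rho*\gamma_{\sigma_j}}(m)\le\epsilon\Lambda_j\ \text{ for all }j,\qquad \sum_{j=2}^Jb_jp_{j-1}\le1,\qquad p_J\le e^{-C_0\kappa^3}.\tag{9}$$

*Then Algorithm 1 satisfies (4) with probability at least $0.9$.*

*Proof of Theorem 3.1.* We first bound $\mathsf p$. Let $x\mapsto t(|x|)x/|x|$ be the increasing radial map that sends the standard Gaussian on $\mathbb R^q$ to the uniform measure on the isotropic ball $B_{\sqrt{q+2}}$. Then $(t(r)/r)^q$ equals $|B_{\sqrt{q+2}}|$ times the average Gaussian density on $B_r$. This decreases in $r$ and is at most $C^q$. Hence $0\le t'\le t/r\le C$, and the map is $C$-Lipschitz.

The product of these maps is also $C$-Lipschitz. Gaussian concentration now gives $\mathsf p(r)\le e^{-cr^2}$, so $p_j\le\kappa^{-c\sigma_j^2}$.

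Combine (6), Proposition 3.1, (7), and the convolution rule in Lemma A.2(a). For an absolute integer $C_1\ge1$ we obtain

$$T_{\rho*\gamma_\sigma}\big((\kappa\sigma)^{C_1}\big)\le\kappa^{C_1\sigma}\epsilon\qquad(\sigma\ge2).$$

For a positive integer $\sigma_0$, set

$$J=\lceil2\log_2\kappa\rceil,\qquad\sigma_j=2^j\sigma_0,\qquad\Lambda_j=\kappa^{C_1\sigma_j},\qquad m=(\kappa\sigma_J)^{C_1}.$$

The first condition in (9) holds, and $\sum_j\Lambda_j^{-1}\le1/\kappa$. Since $m\le(2\sigma_0\kappa^3)^{C_1}\le\kappa^{4C_1\sigma_0}$, we have $b_j\le\kappa^{C_2\sigma_j}$ with $C_2$ independent of $\sigma_0$. If $\sigma_0$ is a large enough absolute constant, then

$$b_jp_{j-1}\le\kappa^{C_2\sigma_j-c\sigma_j^2/4}\le\kappa^{-\sigma_j},\qquad p_J\le\kappa^{-c\sigma_0^2\kappa^4}\le e^{-C_0\kappa^3}.$$

So (9) holds. The number of samples is $k_0+JM\le\kappa^C$, and Lemma 2.1 finishes the proof. ∎

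## 4 SAMPLING ON GENERAL CONVEX BODIES

**Theorem 4.1.** *Every convex body $\Omega\subset\mathbb R^d$ satisfies*

$$k_{\rm out}(\Omega,\kappa)\le\kappa^{C\log(2(\kappa\wedge d))}.$$

*The bound is attained by Algorithm 1 with a single scale.*

For a general body we compare $\rho$ with a narrower Gaussian.

**Proposition 4.1.** *Let $\Omega$ be isotropic and let $m\ge2$ be an integer. Then $T_{\gamma_t}(m^C)\le m^CT_\rho(m)$, both for $t=(2d)^{-C}$ and for $t=m^{-C}$.*

We also use two facts about isotropic convex bodies.

1. Their diameter is at most $2(d+1)$ (Kannan et al., 1995). Hence $\mathsf p(r)=0$ for $r>2(d+1)$.
2. Isotropic log-concave measures satisfy a Poincaré inequality with an absolute constant. This is the recently proved Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026, Theorem 1.1). By Gromov and Milman (1983), it implies $\mathsf p(r)\le Ce^{-cr}$.

*Proof of Theorem 4.1.* Let $N=2(\kappa\wedge d)$. By (6) and Proposition 4.1, $T_{\gamma_t}(\kappa^C)\le\kappa^C\epsilon$ for $t=N^{-C}$.

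Some $\sigma_1=N^C$ satisfies $p_1\le e^{-C_0\kappa^3}$. This follows from the first fact when $d\le\kappa$, and from the second otherwise.

Apply (8) with $\lambda=\sigma_1/t$, and then Lemma A.2(a). This gives $T_{\rho*\gamma_{\sigma_1}}(m)\le\epsilon m$ for $m=\lceil\kappa^{C\log N}\rceil$. Now use Proposition 3.3 with $J=1$ and $\Lambda_1=m$, followed by Lemma 2.1. ∎

*Remark 1.* Taking $N=2d$ in this proof gives the bound $\kappa^{C\log(2d)}$ without the second fact. No other result in this paper uses that fact.

## 5 LOWER BOUNDS

**Theorem 5.1** (Sampling inside). *If $\Omega\subset\mathbb R^d$ is a cube or a ball, then $k_{\rm in}(\Omega,\kappa)\ge\frac16e^{c(\kappa\wedge d)}$. This remains true if each sample location may depend on earlier observations.*

The noise in the proof is uniformly small on all of $\mathbb R^d$. So the gap between Theorems 3.1 and 5.1 comes from the sample locations, and not from the choice of $\nu$ in (2).

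**Theorem 5.2** (Sampling anywhere). *For all $\kappa,d\ge C$,*

$$k_{\rm out}([0,1]^d,\kappa)\ge\kappa\,(\kappa^c\wedge e^{cd}).$$

In particular, the exponential factor in the bounds of Xu and Gu (2023) cannot be replaced by a polynomial in $d$ and $\log\kappa$.

## 6 CONCLUSION

With samples outside the region, the cost of oblivious reconstruction on a convex body is bounded in terms of the effective dimension alone. On cubes and balls this cost is polynomial, while it is exponential without such samples. We have not determined the best exponent in Theorem 3.1. We also do not know whether a polynomial bound holds for every convex body.

## A RULES FOR SPECTRAL TAILS

Let $\Sigma\subset\mathbb R^d$ be Borel, and let $\Psi$ be a bounded continuous map from $\Sigma$ to a separable Hilbert space. Define

$$T[\Psi](m)=\min_{\dim V\le m}\int_\Sigma\operatorname{dist}(\Psi(\xi),V)^2\,d\mu(\xi).$$

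Projecting $V$ onto the closed span of $\Psi(\Sigma)$ increases no distance. So any subspace for $\Psi$ can be transferred, with no increase in any distance, to a map with the same Gram kernel $\langle\Psi(\xi),\Psi(\xi')\rangle$. In particular, we may recenter $e_\xi$ to $e_{\xi-a}$.

**Lemma A.1.**

*(a) If $L$ is a bounded linear map and $h$ is a scalar function, then $T[hL\Psi](m)\le\sup|h|^2\,\|L\|^2\,T[\Psi](m)$.*

*(b) Dimensions and errors add over direct sums of maps and over finite covers of $\Sigma$. A subset on which $\|\Psi\|\le1$ contributes at most its $\mu$-mass to the error.*

*(c) $T[\Psi\otimes\Psi'](mm')\le\sup\|\Psi'\|^2\,T[\Psi](m)+\sup\|\Psi\|^2\,T[\Psi'](m')$.*

*Proof.* Take images, sums and tensor products of the optimal subspaces. For (c), use

$$\operatorname{dist}(u\otimes u',V\otimes V')^2\le\|u'\|^2\operatorname{dist}(u,V)^2+\|u\|^2\operatorname{dist}(u',V')^2.\qquad∎$$

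**Lemma A.2.**

*(a) $T_{\nu*\nu'}(mm')\le T_\nu(m)+T_{\nu'}(m')$.*

*(b) Translating $\nu$, or reflecting it through the origin, does not change $T_\nu$. If $\nu=\mathbb E_\theta\nu_\theta$, then $\mathbb E_\theta T_{\nu_\theta}(m)\le T_\nu(m)$. In particular, $T_\nu(m)\le T_{\nu*\nu'}(m)$.*

*(c) Let $\nu=\bigotimes\nu_i$ and $\nu'=\bigotimes\nu_i'$ be products over blocks of coordinates. If $\nu_i'\le q\nu_i$ for all $i$, where $q\ge2$ is an integer, then $T_{\nu'}(m^q)\le qT_\nu(m)$.*

*Proof.* (a) Gram kernels multiply under convolution, so Lemma A.1(c) applies.

(b) Translation multiplies each $e_\xi$ by a unimodular scalar, and reflection conjugates the Gram kernel. For mixtures, use the optimal $W$ in (5) for every $\nu_\theta$.

(c) Color the blocks independently and uniformly with $q$ colors. Let $\nu'_{[l]}$ be the law of the vector whose blocks of color $l$ follow $\nu_i'$ and whose other blocks vanish. Writing $\nu_i=\frac1q\nu_i'+(1-\frac1q)\nu_i''$ shows that $\nu$ is a mixture of translates of the random measure $\nu'_{[l]}$. By (b), $\mathbb E\,T_{\nu'_{[l]}}(m)\le T_\nu(m)$. For every coloring we have $\nu'=\nu'_{[1]}*\cdots*\nu'_{[q]}$. Apply (a) and take expectations. ∎

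In the next three lemmas, $m$ is a positive integer.

**Lemma A.3** (Packing). *Suppose that some unit vectors lie within distance $1/2$ of a subspace of dimension at most $m$, and that their pairwise inner products have modulus at most $1/(4m)$. Then there are fewer than $4m$ of them.*

*Proof.* The Gram matrix of $4m$ such vectors $v_i$ would have norm at most $2$. If $P$ is the projection onto the subspace, then $3m\le\sum_i\|Pv_i\|^2\le2m$, a contradiction. ∎

**Lemma A.4** (Interpolation). *Let $\dim V\le m$ and $\delta>0$. There are $\xi_1,\dots,\xi_m\in\Sigma$ such that, for every $\xi\in\Sigma$, some coefficients $c_i$ satisfy*

$$\Big\|\Psi(\xi)-\sum_ic_i\Psi(\xi_i)\Big\|\le(2m+1)\big(\operatorname{dist}(\Psi(\xi),V)+\delta\big).$$

*Proof.* Let $\omega(\xi)=\operatorname{dist}(\Psi(\xi),V)+\delta$ and $v(\xi)=P_V\Psi(\xi)/\omega(\xi)$. Choose a basis $v(\xi_i)$ of the span of this bounded family whose determinant has modulus at least half the supremum. By Cramer's rule, $v(\xi)=\sum_i a_iv(\xi_i)$ with $|a_i|\le2$.

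Put $c_i=a_i\omega(\xi)/\omega(\xi_i)$. The difference in the statement is then orthogonal to $V$, so its norm is at most $\omega(\xi)+\sum_i|c_i|\omega(\xi_i)\le(2m+1)\omega(\xi)$. ∎

For $y\in\mathbb R^d$ define

$$E_j(y)=\frac{y^{\otimes j}}{\sqrt{j!}},\qquad E(y)=\bigoplus_{j\ge0}E_j(y)\cong\Big(\frac{y^{\mathbf a}}{\sqrt{\mathbf a!}}\Big)_{\mathbf a\in\mathbb N^d},\qquad\Gamma(y)=\Big(\frac{y^{\mathbf a}}{\mathbf a!^2}\Big)_{\mathbf a\in\mathbb N^d}.$$

Let $E_{>N}$ be the part of $E$ of degree greater than $N$. Since $\langle E(y),E(y')\rangle=e^{\langle y,y'\rangle}$, for any center $a$ the vectors $e_\xi\in L^2(\gamma_\sigma)$ have the same Gram kernel as

$$G_\sigma(u)=e^{-\sigma^2|u|^2/2}E(\sigma u),\qquad u=\xi-a.\tag{10}$$

The next lemma lets us truncate at a degree that does not depend on $\epsilon$.

**Lemma A.5** (High degrees). *Let $y$ be an affine function of $\xi$ with $|y|\le R$ on $\Sigma$. If $R,\lambda\ge1$ and $N\ge100m^2R^2\lambda^2$ is an integer, then*

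$$T[E_{>N}(\lambda y)](m)\le T[\Gamma(y)](m)\le T[E(y)](m).$$

*Proof.* The second inequality follows from Lemma A.1(a). The same lemma shows that $\Pi(y)=\bigoplus_{j\le m}y^{\otimes j}$ satisfies $T[\Pi](m)\le m!^4\,T[\Gamma](m)$.

Apply Lemma A.4 to $\Pi$ and its optimal subspace $V$, obtaining points $y_1,\dots,y_m$. For $y_0=y(\xi)$ there are coefficients with $c_0=1$ such that the tensors $S_j=\sum_{i=0}^mc_iy_i^{\otimes j}$ satisfy

$$\|S_j\|\le W:=(2m+1)\big(\operatorname{dist}(\Pi(y_0),V)+\delta\big)\qquad(j\le m).$$

For $j>m$ we have

$$\sum_{i=0}^mc_i\,(y_i-y_0)\otimes\cdots\otimes(y_i-y_m)\otimes y_i^{\otimes(j-m-1)}=0,$$

because every term has a zero factor. Expanding gives

$$\|S_j\|\le\sum_{l=1}^{m+1}\binom{m+1}{l}R^l\,\|S_{j-l}\|.$$

Since $(1+\frac1{4m})^{m+1}-1<1$, induction yields $\|S_j\|\le(4mR)^jW$ for all $j$. Therefore

$$\Big\|\sum_ic_iE_{>N}(\lambda y_i)\Big\|^2\le W^2\sum_{j>N}\frac{(4mR\lambda)^{2j}}{j!}\le2^{-N}W^2.$$

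This bounds the squared distance from $E_{>N}(\lambda y_0)$ to a fixed space of dimension at most $m$. Integrate, let $\delta\to0$, and note that $(2m+1)^2m!^42^{-N}\le1$. ∎

## B PROOF OF PROPOSITION 3.1

### B.1 The Unit Cube

Let $\rho$ be uniform on $[0,1]^d$. Put $T=T_\rho(m)$ and let $V$ be an optimal subspace.

**Step 1: covering the frequencies.** Let $\Sigma=\{\xi:\operatorname{dist}(e_\xi,V)\le1/(8m)\}$. Its complement has mass at most $64m^2T$.

Take a maximal subset of $\Sigma$ whose exponentials have pairwise inner products of modulus at most $1/(4m)$. By Lemma A.3 it has fewer than $4m$ points. By maximality, each $\xi\in\Sigma$ satisfies $|\langle e_\xi,e_a\rangle|>1/(4m)$ for one of its points $a$.

Write $\xi-a=2\pi z+u$ with $z\in\mathbb Z^d$ and $\|u\|_\infty\le\pi$. Then

$$\frac1{4m}<|\langle e_\xi,e_a\rangle|\le|\langle e_\xi,e_{a+2\pi z}\rangle|=\prod_i\frac{\sin(u_i/2)}{u_i/2}\le e^{-|u|^2/24}.$$

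In particular, $\|P_Ve_{a+2\pi z}\|\ge1/(8m)$. For fixed $a$, the vectors $e_{a+2\pi z}$ are orthonormal, so $\sum_z\|P_Ve_{a+2\pi z}\|^2\le m$. Hence at most $64m^3$ values of $z$ occur.

Thus $\Sigma$ is covered by at most $256m^4$ cells on which, after recentering,

$$\|u\|_\infty\le\pi,\qquad|u|^2\le24\log(4m).\tag{11}$$

**Step 2: extracting monomials.** Let $w(x)=c_0\exp(-\frac1x-\frac1{1-x})$ be a probability density on $(0,1)$. It is bounded by an absolute integer $q$. With $m_1=m^q$, Lemma A.2(c) gives $T_{w^{\otimes d}}(m_1)\le qT$.

Let $\delta=x\wedge(1-x)$. On the complex disc $|z-x|\le\delta/3$ we have $\operatorname{Re}\frac1z\ge\frac3{4x}$, and similarly for $1-z$. So $|w(z)|\le Cw(x)^{3/4}$ there. Cauchy's estimate gives

$$\frac{|w^{(j)}(x)|}{\sqrt{w(x)}}\le Cj!\,(3/\delta)^je^{-1/(4\delta)}\le C\,12^j\,j!^2 .$$

Hence there is an absolute integer $A\ge2\pi$ such that the functions $w^{(j)}/(wA^jj!^2)$, $j\ge1$, have squared $L^2(w)$ norms summing to at most $1$. They are all orthogonal to the constants. It follows that

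$$L:\ g\mapsto\Big(\frac{i^j}{A^jj!^2}\int_0^1g\,w^{(j)}dx\Big)_{j\ge0}$$

is a contraction from $L^2(w)$ to $\ell^2$, and so is $L^{\otimes d}$. Integration by parts gives

$$L^{\otimes d}e_u=\Big(\prod_i\hat w(u_i)\Big)\Gamma(u/A),\qquad\hat w(t)=\int e^{itx}w(x)\,dx .$$

The density $w$ is symmetric and unimodal, so its variance is at most $1/12$. Thus $|\hat w(t)|\ge1-t^2/24\ge e^{-t^2/12}$ for $|t|\le\pi$.

Put $y=u/A$. By (11) and Lemma A.1(a), on each cell

$$\|y\|_\infty\le\tfrac12,\qquad|y|^2\le\log(4m),\qquad T':=T[\Gamma(y)](m_1)\le m^CT.$$

**Step 3: correcting the factorials.** Let $N=\lceil100m_1^2\log(4m)\rceil$. Lemmas A.5 and A.1(a) give $T[E_{>N}(y/4)](m_1)\le T'$.

For $|\mathbf a|\le N$, write uniquely $\mathbf a=4\mathbf b+\mathbf r$ with $\mathbf r\in\{0,1,2,3\}^d$. Place $\mathbf a$ in class $l$ if $2^l\le\mathbf b!^2<2^{l+1}$. There are at most $2N^2+1$ classes. Define

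$$\Gamma_l=(y^{\mathbf b})_{2^l\le\mathbf b!^2<2^{l+1}},\qquad\Gamma_*=\big((y/4)^{\mathbf r}\big)_{\mathbf r\in\{0,1,2,3\}^d}.$$

Both have squared norm at most $\prod_i(1-y_i^2)^{-1}\le(4m)^2$. By Lemma A.1(a), $T[\Gamma_l](m_1)\le4^{l+1}T'$. Since $\mathbf r!^2\le4^{|\mathbf r|}$, we also have $T[\Gamma_*](m_1)\le T'$.

In class $l$ we have $\sqrt{\mathbf a!}\ge\mathbf b!^2\ge2^l$. So the class-$l$ part of $E(y/4)$ is the image of $\Gamma_l^{\otimes4}\otimes\Gamma_*$ under a linear map of norm at most $2^{-l}$. By Lemma A.1(c), its tail at dimension $m_1^5$ is at most

$$4^{-l}(4m)^8(4\cdot4^{l+1}+1)T'\le17(4m)^8T'.$$

Sum over classes and cells, add the mass of $\Sigma^c$, and use (10). This gives $T_{\gamma_{1/(4A)}}(m^C)\le m^CT$. Finally, $\gamma_1$ is the convolution of $16A^2$ copies of $\gamma_{1/(4A)}$, so Lemma A.2(a) proves the claim for the cube.

### B.2 Ellipsoid Products

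After a rotation, $\rho$ is a product of uniform measures on balls $B_{\sqrt{q+2}}\subset\mathbb R^q$ of various dimensions $q$. Condition each factor with $q\ge2$ on having norm at least half its radius. By Lemma A.2(c), the resulting measure $\rho'$ satisfies $T_{\rho'}(m^2)\le2T_\rho(m)$.

Split each such factor into blocks of dimension $b\in\{2,3\}$. Consider a vector whose blocks are independent and uniform on spheres of radii $r\sqrt{b/q}$. A uniformly random rotation of it is uniform on the sphere of radius $r$ in $\mathbb R^q$.

By Lemma A.2(b), we can therefore fix all the radii and rotations without increasing the tail. This gives a measure $\rho''$ with $T_{\rho''}(m^2)\le2T_\rho(m)$. In rotated coordinates, it is a product of uniform measures on intervals $[-\sqrt3,\sqrt3]$ and on spheres in $\mathbb R^b$ of radii $a\in[\sqrt b/2,\sqrt{2b}]$.

The self-convolution of such a spherical measure has, on $B_{2a}$, the density

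$$\frac1{\pi^2|x|\sqrt{4a^2-|x|^2}}\quad(b=2),\qquad\frac1{8\pi a^2|x|}\quad(b=3).$$

So every block of $\rho''*\rho''$, including the one-dimensional ones, has density at least $c$ almost everywhere on its unit cube. By Lemma A.2(a) and (c), the uniform measure on a rotated unit cube has tail at most $CT_\rho(m)$ at dimension $m^C$. Apply Section B.1 and the rotation invariance of $\gamma_1$. ∎

## C PROOF OF PROPOSITION 3.2

By rescaling $\mu$, assume that $t=1$. Put $T=T_{\gamma_1}(m)$ and let $V$ be an optimal subspace. For a parameter $D\ge2$, set

$$R_0=\sqrt{2\log(4m)},\qquad N_0=\lceil16D^2R_0^2\rceil,\qquad\eta=\tfrac14(D\lambda^2)^{-N_0}.$$

Let $\Sigma=\{\xi:\operatorname{dist}(e_\xi,V)\le\eta\}$. By Markov's inequality,

$$\mu(\Sigma^c)\le\eta^{-2}T\le m^{CD^2\log(D\lambda)}\,T.$$

**Step 1: covering $\Sigma$ by small balls.** Frequencies at distance at least $R_0$ give inner products at most $1/(4m)$ in $L^2(\gamma_1)$. By Lemma A.3, $4m$ balls of radius $R_0$ cover $\Sigma$.

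We claim that if $R_0\lambda^{-2}\le R\le R_0$, then the part of $\Sigma$ in any ball of radius $R$ is covered by $4m$ balls of radius $R/D$. Recenter so that $|u|\le R$, and put $\sigma=DR_0/R\in[2,D\lambda^2]$.

The squared norms of the homogeneous parts of $G_\sigma(u)$ form a Poisson distribution with mean $\sigma^2|u|^2\le D^2R_0^2$. By Markov's inequality, the part of degree greater than $N_0$ has norm at most $1/4$.

The remaining part equals $e^{-(\sigma^2-1)|u|^2/2}LG_1(u)$, for a fixed linear map $L$ of norm $\sigma^{N_0}$. So it lies within $\sigma^{N_0}\eta\le1/4$ of a fixed space of dimension at most $m$. Thus $G_\sigma(u)$ lies within $1/2$ of that space.

If $|u-u'|\ge R/D$, then $\langle G_\sigma(u),G_\sigma(u')\rangle\le e^{-R_0^2/2}=1/(4m)$. The claim follows by applying Lemma A.3 to a maximal separated set.

Iterate the claim $h=\lceil2\log\lambda/\log D\rceil$ times. This covers $\Sigma$ by $(4m)^{h+1}$ balls of radius at most $R_0\lambda^{-2}$.

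**Step 2: dilation on one ball.** Recenter so that $|u|\le R_0\lambda^{-2}$. By (10), $T[E(u)](m)\le e^{R_0^2}T=(4m)^2T$.

Let $j=a+b$ with $a=\lfloor j/2\rfloor$ and $b=\lceil j/2\rceil$. Then

$$E_j(\lambda u)=\lambda^j\sqrt{a!\,b!/j!}\ E_a(u)\otimes E_b(u).$$

Since $j\le2a+1$,

$$\lambda^{2j}\|E_a(u)\|^2\le\lambda^{2j-4a}R_0^{2a}/a!\le\lambda^2(4m)^2,$$

and the same bound holds with $b$ in place of $a$. Lemma A.1(c) therefore gives

$$T[E_j(\lambda u)](m^2)\le2\lambda^2(4m)^4T.$$

Use this for $j\le N=\lceil100m^2R_0^2\lambda^2\rceil$, and use Lemma A.5 for the higher degrees. On each ball we obtain $T[G_\lambda]\big((m\lambda)^C\big)\le(m\lambda)^CT$.

**Step 3: choosing $D$.** Summing over the balls and adding $\mu(\Sigma^c)$ gives

$$T_{\gamma_\lambda}\big((m\lambda)^C(4m)^h\big)\le\Big((m\lambda)^C(4m)^h+m^{CD^2\log(D\lambda)}\Big)T.$$

For $D=2\lambda^{1/4}$ we have $h\le8$ and $D^2\log(D\lambda)\le C\lambda$, which proves (7). For $D=2$ we have $h\le C\log\lambda$, which proves (8). ∎

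## D PROOF OF PROPOSITION 3.3

In this section $f=\mathcal F\beta$ denotes an arbitrary signal.

### D.1 Two Lemmas

**Lemma D.1** (Leaving one out). *Let $\eta>0$ and $T_\nu(m)\le\eta$. Let $Z_0,\dots,Z_M$ be independent with law $\nu$. With probability at least $1-4m/M$,*

$$|f(Z_0)|^2\le\sum_{i=1}^M|f(Z_i)|^2+M\eta\|\beta\|_\mu^2\quad\text{for all }\beta.$$

*Proof.* Let $\ell$ be the supremum over $\beta\ne0$ of the ratio of the left side to the right side. Put $S=\sum_{i=0}^M\varphi_{Z_i}\varphi_{Z_i}^*$. By the Sherman–Morrison formula,

$$\frac{\ell}{1+\ell}=\langle(S+M\eta)^{-1}\varphi_{Z_0},\varphi_{Z_0}\rangle.$$

Let $P$ project onto the optimal space in (5). Then $\operatorname{tr}S(S+M\eta)^{-1}\le m+\operatorname{tr}((I-P)S)/(M\eta)$. By exchangeability,

$$\mathbb E\frac\ell{1+\ell}\le\frac m{M+1}+\frac1M\le\frac{2m}M .$$

Hence $\mathbb P(\ell>1)\le4m/M$. ∎

**Lemma D.2** (Very small sets). *If $s_{\mu,\Omega,\epsilon}\le\kappa$ and $\rho(A)\le e^{-C_0\kappa^3}$, then for all $\beta$,*

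$$\int_A|f|^2d\rho\le\tfrac12\|f\|_\Omega^2+2\epsilon\|\beta\|_\mu^2 .$$

*Proof.* Write $s=s_{\mu,\Omega,\epsilon}$, $\mathcal K=\mathcal F\mathcal F^*=\int e_\xi e_\xi^*\,d\mu$ and $u_\xi=(\mathcal K+\epsilon)^{-1/2}e_\xi$. Then $\int\|u_\xi\|^2d\mu=s$.

Draw $\ell=4\kappa^2$ independent frequencies $\xi_i$ from $\|u_\xi\|^2d\mu/s$. Let $\hat{\mathcal K}$ be the average of $s\,e_{\xi_i}e_{\xi_i}^*/\|u_{\xi_i}\|^2$. Then

$$\mathbb E\big\|(\mathcal K+\epsilon)^{-1/2}(\hat{\mathcal K}-\mathcal K)(\mathcal K+\epsilon)^{-1/2}\big\|_{\rm HS}^2\le s^2/\ell\le\tfrac14 .$$

So some choice of the frequencies gives $\mathcal K\preceq2\hat{\mathcal K}+\epsilon$. Let $P$ project onto the span of these $e_{\xi_i}$. Then $(I-P)\mathcal K(I-P)\preceq\epsilon$. Hence $v=Pf$ satisfies $\|v\|_\Omega\le\|f\|_\Omega$ and $\|f-v\|_\Omega^2\le\epsilon\|\beta\|_\mu^2$.

On any convex body, a sum $v$ of $\ell$ exponentials with real frequencies satisfies $\|v\|_{L^4(\rho)}\le(C\ell)^\ell\|v\|_\Omega$ (Nazarov et al., 2001, Section 2). For large $C_0$,

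$$\int_A|v|^2d\rho\le\rho(A)^{1/2}(C\ell)^{2\ell}\|f\|_\Omega^2\le\tfrac14\|f\|_\Omega^2 .$$

Conclude with $|f|^2\le2|v|^2+2|f-v|^2$. ∎

### D.2 What One Scale Controls

Fix $j$. Write $\sigma=\sigma_j$, $\eta=\epsilon\Lambda_j$ and $\nu=\rho*\gamma_\sigma$. Let $z_1,\dots,z_M$ be the points drawn at this scale, and define

$$Q_j(\beta)=\sum_i|f(z_i)|^2+M\eta\|\beta\|_\mu^2,\qquad\ell_j(x)=\sup_{Q_j(\beta)=1}|f(x)|^2 .$$

The function $\ell_j$ is continuous. Put

$$U=\{x\in\mathbb R^d:\ell_j(x)>1\},\qquad A_j=\{x\in\Omega:\ell_j(x)>16m\}.$$

By Lemma D.1, $\mathbb E\,\nu(U)\le4m/M$. We show that $U$ has noticeable Gaussian mass around every point of $A_j$.

Fix the samples and a point $x\in A_j$. Choose $\beta$ with $Q_j(\beta)=1$ and $|f(x)|^2>16m$. In particular, $\eta\|\beta\|_\mu^2\le1$.

By Lemma A.2(b), $T_{\gamma_{\sigma/\sqrt2}}(m)\le\eta$. Apply Lemma D.1 to fresh points $Z_0,\dots,Z_{8m}$ with law $\gamma_{\sigma/\sqrt2}$. Its conclusion holds for all signals at once, so it applies to the translate $f(\cdot+x-Z_0)$, whose coefficient function has the same norm as $\beta$. With probability at least $1/2$,

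$$16m<|f(x)|^2\le\sum_{i=1}^{8m}|f(x+Z_i-Z_0)|^2+8m.$$

On this event, some point $x+Z_i-Z_0$ lies in $U$. Each $Z_i-Z_0$ has law $\gamma_\sigma$, so a union bound gives $\gamma_\sigma(U-x)\ge1/(16m)$.

Now let $|x'-x|\le r:=\sigma\sqrt{\log\kappa}$. The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives

$$\gamma_\sigma(U-x')\ge\gamma_\sigma(U-x)^2e^{-|x-x'|^2/\sigma^2}\ge\frac1{256m^2\kappa}.$$

Integrating over $x'\sim\rho$ yields $\rho(A_j+B_r)\le256m^2\kappa\,\nu(U)$. By Markov's inequality, this exceeds $1/2$ with probability at most $2^{11}m^4/M$.

Since $J\le m$, with probability at least $31/32$ we have

$$\rho(A_j)\le p_j\quad\text{for all }j.\tag{12}$$

### D.3 Combining the Scales

Condition on perturbed samples satisfying (12). Let $Q(\beta)$ be their contribution to $\|f\|_w^2$, plus $\epsilon\|\beta\|_\mu^2$. Then $Q_j\le M\Lambda_jQ$, so

$$|f(x)|^2\le b_jQ(\beta)\qquad(x\in\Omega\setminus A_j).\tag{13}$$

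Write $Q(\beta)=\langle H\beta,\beta\rangle$ and put $\psi_x=H^{-1/2}\varphi_x\mathbf 1\{x\notin A_1\}$. By (13), $\|\psi_x\|^2\le b_1$ on $\Omega$.

The average of $\psi_x\psi_x^*$ over the $k_0$ uniform samples has mean squared Hilbert–Schmidt error at most $b_1^2/k_0\le1/20$. So, with probability at least $0.95$, the error has operator norm at most $1$. In that case, for all $\beta$,

$$\int_{\Omega\setminus A_1}|f|^2d\rho\le I(\beta)+Q(\beta),$$

where $I(\beta)$ is the average of $|f|^2$ over the uniform samples.

The set $A_1$ is covered by $A_J$ together with the sets $A_{j-1}\setminus A_j$ for $2\le j\le J$. By (9), (12) and (13), the latter sets contribute at most $Q(\beta)$ in total. Lemma D.2 handles $A_J$. Altogether,

$$\|f\|_\Omega^2\le I(\beta)+2Q(\beta)+\tfrac12\|f\|_\Omega^2+2\epsilon\|\beta\|_\mu^2 .$$

Hence $\|f\|_\Omega^2\le8(I(\beta)+Q(\beta))$, which is (4). The failure probability is at most $1/32+1/20<0.1$. ∎

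## E PROOF OF PROPOSITION 4.1

We use three known results. In (i) and (iii), $g$ is a sum of at most $\ell$ exponentials with real frequencies.

(i) If $Z,Z'$ are independent and identically distributed, then $|g(x)|^2\le\ell\,\mathbb E|g(x+Z-Z')|^2$ (Vybíral, 2020, Theorem 7).

(ii) An isotropic log-concave density $p$ on $\mathbb R^q$ satisfies $\sup p\le e^{Cq}p(u)$ whenever $|u|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14).

(iii) For line segments $I'\subset I$, Turán's lemma gives $\sup_I|g|\le(C|I|/|I'|)^\ell\sup_{I'}|g|$ (see Nazarov et al., 2001, Section 2).

Let $\rho^\circ$ be the law of the difference of two independent points from $\rho$. A nonconstant sum $g$ depends only on the projection of its argument onto the span of its frequencies. This span has dimension $q\le\ell\wedge d$, and we work inside it. The marginal $X$ of $\rho$ has an isotropic log-concave density $p$.

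Let $\theta=1/(2q)$ and $|u|\le1/9$. At the point $y=(1-\theta)z+\theta u$, the density of $(1-\theta)X+\theta u$ is

$$(1-\theta)^{-q}p(z)\le2p(y)\big(p(z)/p(u)\big)^\theta\le Cp(y),$$

by log-concavity and (ii). Use this bound for $u$ and for $0$, and apply (i) with $Z=(1-\theta)X$ and $x=\theta u$. We get

$$S^2:=\sup_{|x|\le1/(18q)}|g(x)|^2\le C\ell\,\|g\|_{\rho^\circ}^2 .$$

Consequently,

$$\|g\|_\nu^2\le C\ell\,\|g\|_{\rho^\circ}^2\tag{14}$$

for each of the following two measures $\nu$. For constant $g$ this is trivial.

- The uniform measure on $[0,t]^d$ with $t=1/(18d^{3/2})$. This cube lies in the ball of radius $1/(18q)$.
- The Gaussian $\gamma_t$ with $t=c\ell^{-3/2}$. By (iii), $|g(x)|\le S\max(1,(Cq|x|)^\ell)$ on $\mathbb R^q$. A standard Gaussian $G$ in $\mathbb R^q$ has $\mathbb E|G|^{2\ell}\le(3\ell)^\ell$. Hence $\|g\|_{\gamma_t}^2\le2S^2$.

By Lemma A.2, $T_{\rho^\circ}(m^2)\le2T_\rho(m)$. Apply Lemma A.4 in $L^2(\rho^\circ)$. Each residual $e_\xi-\sum_ic_ie_{\xi_i}$ is a sum of at most $\ell=m^2+1$ exponentials, so (14) gives $T_\nu(m^2)\le m^CT_\rho(m)$.

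For the Gaussian, this is the claim. For the cube, apply a rescaled version of Section B.1. In both cases, Lemma A.2(b) allows us to decrease $t$. ∎

## F PROOFS OF THE LOWER BOUNDS

### F.1 Proof of Theorem 5.1

Let $q=(\kappa-1)\wedge d$. If $\Omega=[-1,1]^d$, let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. If $\Omega$ is the unit ball, let $u$ be uniform on the sphere of radius $\sqrt d$. In both cases,

$$\mathbb P_u(|\langle u,x\rangle|>t)\le2e^{-t^2/2}\qquad(x\in\Omega).\tag{15}$$

For the cube, keeping only products of $q$ distinct squares gives

$$\int\langle u,x\rangle^{2q}d\rho\ge d^{-q}\binom dq(2q)!\,6^{-q}.$$

For the ball, this moment equals $d^q\prod_{i=0}^{q-1}\frac{2i+1}{d+2+2i}$. Both quantities are at least $(q/12)^q$.

Put $f_u(x)=(\sin(h\langle u,x\rangle)/h)^q$, with $h>0$ so small that $\|f_u\|_\Omega^2\ge\frac12(q/12)^q$. Let $\mu_u$ be uniform on the $q+1$ frequencies of $f_u$, and let $\alpha_u$ be its coefficient function. Then $s_{\mu_u,\Omega,\epsilon}\le q+1\le\kappa$ for every $\epsilon$.

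Let $\delta^2=1/(50K)$ and define

$$n_u=-f_u\,\mathbf 1\{|\langle u,x\rangle|\le\delta\sqrt q\}.$$

Then $|n_u|^2\le(\delta^2q)^q$ everywhere. Choose $\epsilon$ so that $\epsilon\|\alpha_u\|_{\mu_u}^2\le(\delta^2q)^q$. Since $2K(\delta^2q)^q<\frac12(q/12)^q$, the output $\hat f=0$ violates (2) for the input $(f_u,n_u)$.

With zero signal, zero noise and the same $\mu_u,\epsilon$, inequality (2) forces $\hat f=0$ on $\Omega$ with probability at least $2/3$. The two inputs give identical observations unless some sample of the zero run satisfies $|\langle u,x_i\rangle|>\delta\sqrt q$. For each $u$, this event must therefore have probability at least $1/3$.

The sample locations in the zero run do not depend on $u$, even for an adaptive strategy. Averaging over $u$ and using (15) gives $2ke^{-\delta^2q/2}\ge1/3$. ∎

### F.2 Proof of Theorem 5.2

We give the coordinates two roles that call for different sampling densities, and we assign the roles at random.

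**One-dimensional bases.** Let $\chi_0,\chi_1$ be an orthonormal basis of $\operatorname{span}\{1,e^{i\pi t}\}$ in $L^2[0,1]$, and put $a=(|\chi_0|^2+|\chi_1|^2)/2$. This function is positive, continuous and $2$-periodic, with mean $1$ on $[0,1]$. It is not constant there, because $1$ and $e^{i\pi t}$ are not orthogonal. By Jensen's inequality, $\int_0^1\log a=-3c_1$ for some $c_1>0$. Let $C_1=\max a$.

For a positive integer $B$ and $0\le j<2B$, put

$$\psi_j(t)=(4B)^{-1/2}\sum_{r=0}^{2B-1}e^{i\pi r(t-j/B)},\qquad p_j=\int_0^1|\psi_j|^2.$$

The $\psi_j$ are orthonormal in $L^2[0,2]$. They satisfy $\sum_j|\psi_j(t)|^2=B$ and $|\psi_j(t)|^2\le C/(B\operatorname{dist}(t-j/B,2\mathbb Z)^2)$. Hence, as $B\to\infty$, for each fixed $\theta>0$ and uniformly in $t$,

$$\frac1B\sum_jp_j^\theta\to1,\qquad\frac1B\sum_jp_j\log a(j/B)\to-3c_1,\qquad\frac1B\sum_j\frac{|\psi_j(t)|^2}{a(j/B)}\to\frac1{a(t)}.\tag{16}$$

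Below, $B\ge B_0$ and $l_0\le l\le d/2$, where $B_0$ and $l_0$ are large absolute constants.

**A random signal.** Group $2l$ of the coordinates into $l$ pairs. In pair $i$, use an independent fair coin to name one coordinate $y_i$ and the other $z_i$. Put $S=(2B)^l$ and

$$\mathcal J=\Big\{\mathbf j\in\{0,\dots,2B-1\}^l:\ \sum_i\log a(j_i/B)\le-2c_1l\Big\}.$$

With independent standard complex Gaussians $g_{\iota,\mathbf j}$, define

$$f=S^{-1/2}\sum_{\iota\in\{0,1\}^l,\ \mathbf j\in\mathcal J}g_{\iota,\mathbf j}\prod_i\chi_{\iota_i}(y_i)\psi_{j_i}(z_i).$$

By (16) and Chebyshev's inequality, $\mathcal J$ has probability at least $1/2$ under the product of the distributions $(p_j/B)_j$. Hence $\mathbb E_g\|f\|_\Omega^2\ge1/2$. The map $g\mapsto f\in L^2(\rho)$ has squared norm at most $1/S$.

The variance of $f(x)$ is

$$v(x)=\prod_ia(y_i)\sum_{\mathbf j\in\mathcal J}\prod_i\frac{|\psi_{j_i}(z_i)|^2}{B}\le C_1^l.$$

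On $\mathcal J$ we have $1\le e^{-2c_1l}\prod_ia(j_i/B)^{-1}$. So (16) also gives

$$v(x)\le e^{-c_1l}\prod_i\frac{a(y_i)}{a(z_i)} .$$

For any fixed $x\in\mathbb R^d$, the logarithm of the last product is a sum of $l$ independent, symmetric, bounded random variables. By Hoeffding's inequality, there is an absolute $c_2>0$ such that

$$\mathbb E_{\rm coins}\,(1\wedge v(x))\le2e^{-2c_2l}\qquad\text{for all }x\in\mathbb R^d.\tag{17}$$

**The prior.** Let $\mu$ be uniform on the $R=(4B)^l$ frequencies whose $y$-components lie in $\{0,\pi\}$, whose $z$-components lie in $\pi\{0,\dots,2B-1\}$, and whose other components vanish. Then $\|\alpha\|_\mu^2$ is $R$ times the mean of $|f|^2$ over $[0,2]^{2l}$. Put $\tau=1/(2200K)$ and $\epsilon=\tau/(RC_1^l)$, so that $\mathbb E\,\epsilon\|\alpha\|_\mu^2\le\tau$.

The functions $R^{-1/2}\prod_ie^{i\pi\iota_iy_i}\sqrt2\,\psi_{j_i}(z_i)$, over all $\iota$ and $\mathbf j$, are the images under $\mathcal F$ of an orthonormal basis of $L^2(\mu)$. Their squared norms on $\Omega$ are $R^{-1}2^l\prod_ip_{j_i}$.

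The function $t\mapsto t/(t+\epsilon)$ is concave, and it is at most $(t/\epsilon)^\theta$ for $0<\theta\le1$. Jensen's inequality on the diagonal of $\mathcal F^*\mathcal F$ gives

$$s_{\mu,\Omega,\epsilon}\le2^l\,\tau^{-\theta}(2C_1)^{\theta l}\Big(\sum_jp_j^\theta\Big)^l\le\tau^{-1}Se^{c_2l}.\tag{18}$$

For the last step, first take $\theta$ small, and then take $B_0$ large using (16).

**Too few samples.** Suppose that the right side of (18) is at most $\kappa$, and that an oblivious strategy uses $k\le\tau Se^{2c_2l}/80$ samples.

Let $n$ be constant on the cells of a grid, with independent complex Gaussian values of variance $\tau$. Choose the grid so fine that, with probability at least $0.9$, distinct sample points lie in distinct cells. Repeated points give no further information, so we discard them.

Condition on the coins and on such a set of points. The observations are $Ag$ plus white Gaussian noise of variance $\tau$, where row $i$ of the matrix $A$ has squared norm $v(x_i)$. Observing them reduces the trace of the covariance of $g$ by

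$$\operatorname{tr}AA^*(AA^*+\tau)^{-1}\le\sum_i\frac{v(x_i)}{v(x_i)+\tau}\le\tau^{-1}\sum_i(1\wedge v(x_i)).$$

The total posterior variance of $f$ in $L^2(\rho)$ is therefore at least

$$\tfrac12-(\tau S)^{-1}\sum_i(1\wedge v(x_i)).$$

By (17) and Markov's inequality, this is at least $1/4$ with probability at least $0.9$.

A complex Gaussian vector $\zeta$, with any mean and with covariance eigenvalues $\lambda_i$, satisfies

$$\mathbb P(\|\zeta\|^2\le t)\le e\,\mathbb Ee^{-\|\zeta\|^2/t}\le e\prod_i(1+\lambda_i/t)^{-1}\le\frac{et}{\sum_i\lambda_i}.$$

So, when the posterior variance is at least $1/4$, the event $\|\hat f-f\|_\Omega^2\le20K\tau$ has conditional probability at most $80eK\tau<0.1$.

The right side of (2) has mean at most $2K\tau$, so it exceeds $20K\tau$ with probability at most $0.1$. Adding the four exceptional probabilities, the strategy succeeds with probability at most $0.4$ on this random input. This contradicts Definition 2.1. Hence

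$$k_{\rm out}([0,1]^d,\kappa)>\tau Se^{2c_2l}/80\qquad\text{whenever}\qquad Se^{c_2l}\le\tau\kappa .$$

**Choice of parameters.** We may assume that $1/B_0\le c_2/2$. Take

$$l=\Big\lfloor\frac d2\wedge\frac{\log(\tau\kappa)}{\log(2B_0)+c_2}\Big\rfloor,$$

which is at least $l_0$ when $\kappa,d\ge C$. Let $B$ be the largest integer with $(2B)^le^{c_2l}\le\tau\kappa$. Then $B\ge B_0$, and maximality gives $\tau\kappa\le Se^{3c_2l/2}$. Therefore

$$k_{\rm out}([0,1]^d,\kappa)\ge\frac{\tau^2}{80}\,\kappa\,e^{c_2l/2}\ge\kappa\,(\kappa^c\wedge e^{cd})$$

for all $\kappa,d\ge C$. ∎
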